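# A short proof of the total variation bound for denoising diffusion probabilistic models with general noise schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Nakano's total variation bound for the discrete-time denoising diffusion probabilistic model (DDPM) with an arbitrary noise schedule. The exact reverse transition and the transition of the sampler have the same Gaussian factor. The Gaussian logarithmic Sobolev inequality therefore bounds their relative entropy by the score error plus a decrement of Fisher information, and these decrements telescope. No stochastic calculus is used. The constants are explicit, and the growth condition on the estimated score is not needed.

**Key words:** Denoising diffusion probabilistic model, relative entropy, Fisher information, logarithmic Sobolev inequality.

**AMS MSC 2020:** 60J05, 65C05, 94A17

## 1 Introduction

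A denoising diffusion probabilistic model (DDPM) [7, 14] is built on a Markov chain that turns data into nearly Gaussian noise in $n$ steps. To generate a sample, one starts from Gaussian noise and runs the chain backwards. Each unknown reverse transition is replaced by a Gaussian one whose mean is computed from a learned score function.

Nakano [10, Theorem 1] bounded the total variation distance between the final output and the data distribution, for an arbitrary noise schedule. That proof embeds the sampler in a reverse-time stochastic differential equation (SDE). It then uses Girsanov's theorem, the Schrödinger problem, moment estimates, and a forward-backward SDE.

In this paper we prove the same theorem by comparing the two reverse transitions directly. The difference of their logarithmic gradients is a difference of two scores, and its mean square is given by Pythagoras' theorem. The Gaussian logarithmic Sobolev inequality turns this into a relative entropy bound that telescopes over the steps.

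### Related work

In continuous time, Chen et al. [4] bounded the sampling error through Girsanov's theorem. Conforti, Durmus and Gentiloni Silveri [5] showed that the discretization error is controlled by the step size times the relative Fisher information of the data. Koike [8] obtained bounds of this type for DDPM samplers from the Föllmer process. The December 2026 revision [11] of Nakano's paper also assumes only finite Fisher information and second moment of the data, and drops the growth condition on the learned score. It uses time reversal, an energy estimate for a backward SDE, and a localized Girsanov argument. Thus neither the role of Fisher information nor the rate obtained below is new.

In discrete time, the splitting of relative entropy into one-step terms goes back to the variational bound of [14, 7]. Li et al. [9] estimated these terms by expansions on typical sets, stopping one step before the output. The shortest earlier argument we know, and the closest to ours, is that of Reeves and Pfister [13], refined by Wainwright [16]. It expresses the error through mutual information, writes this as an integral over noise levels by the I-MMSE identity, and compares the integral with a Riemann sum to obtain a telescoping bound. Those results concern a Gaussian smoothing of the data and a sampler with a different variance. We share the telescoping, but replace the three preceding steps by one use of the logarithmic Sobolev inequality. This involves no intermediate noise levels and applies unchanged to the last step, which reaches the data distribution itself.

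The projection identity in Lemma 2 is due to Stam [15] and Blachman [3]. Logarithmic Sobolev inequalities were used in a similar spirit, to bound mutual information by Fisher information, by Aras et al. [1]. We are not aware of an earlier use of Lemma 1 in the analysis of DDPMs.

### Contributions

- We prove [10, Theorem 1] in full from two short lemmas. The only outside inputs are the three textbook facts stated in Section 2.1.
- The proof gives explicit constants and a bound in relative entropy, and it applies to every measurable score estimate.

### Organization of the paper

Section 2 states the results and deduces them from the two lemmas. The lemmas are proved in Section 3.

## 2 Main results

### 2.1 Notation

We identify a probability density on $\mathbb R^d$ with its measure, and write $\phi_v$ for the density of $N(0,vI_d)$. Relative entropy is denoted by $D_{KL}$. As in [10],
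$$D_{TV}(\mu,\nu)=\sup_{\|f\|_\infty\le1}\Big|\int f\,d(\mu-\nu)\Big|\in[0,2].$$

We use the following facts. For the first two see [12]; for the third see Gross [6] or [2, Proposition 5.5.1].

*Pinsker's inequality.* $D_{TV}(\mu,\nu)^2\le 2D_{KL}(\mu\|\nu)$.

*Chain rule.* The relative entropy of a joint density $a(y)r(x|y)$ with respect to $b(y)q(x|y)$ equals
$$D_{KL}(a\|b)+\int D_{KL}\big(r(\cdot|y)\,\|\,q(\cdot|y)\big)\,a(y)\,dy .$$
In particular, passing to marginals does not increase relative entropy.

*Gaussian logarithmic Sobolev inequality.* If $q$ is the density of $N(m,\sigma^2I_d)$ and $r$ is a positive, locally Lipschitz probability density, then
$$D_{KL}(r\|q)\le\frac{\sigma^2}{2}\int|\nabla\log r-\nabla\log q|^2\,r\,dx.\tag{1}$$

### 2.2 Results

Fix $\alpha_1,\dots,\alpha_n\in(0,1)$. Put $\bar\alpha_0=1$, $\bar\alpha_i=\alpha_1\cdots\alpha_i$, $\alpha_{min}=\min_i\alpha_i$ and $\sigma_i^2=(1-\alpha_i)/\alpha_i$. The forward chain is
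$$\mathbf x_0\sim\mu_{data},\qquad \mathbf x_i=\sqrt{\alpha_i}\,\mathbf x_{i-1}+\sqrt{1-\alpha_i}\,Z_i,$$
where the $Z_i$ are standard Gaussian vectors, independent of each other and of $\mathbf x_0$. Given $\mathbf x_0$, the law of $\mathbf x_i$ is $N(\sqrt{\bar\alpha_i}\,\mathbf x_0,(1-\bar\alpha_i)I_d)$. Let $p_i$ be the density of $\mathbf x_i$.

Let $z_i:\mathbb R^d\to\mathbb R^d$ be Borel noise predictors, and let $\mathbf s_i=-z_i/\sqrt{1-\bar\alpha_i}$ be the corresponding score estimates. The sampler is
$$\mathbf x^*_{i-1}=\frac{\mathbf x_i^*+(1-\alpha_i)\,\mathbf s_i(\mathbf x_i^*)}{\sqrt{\alpha_i}}+\sigma_i\xi_i,\qquad i=n,\dots,1.\tag{2}$$
Here $\mathbf x_n^*,\xi_1,\dots,\xi_n$ are independent standard Gaussian vectors, as in [10, (12)–(13)]. Write $\mu^*$ for the law of $\mathbf x_0^*$, and set
$$M=\mathbb E|\mathbf x_0|^2,\qquad J_i=\mathbb E|\nabla\log p_i(\mathbf x_i)|^2,$$
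$$L_i=\mathbb E|\mathbf s_i(\mathbf x_i)-\nabla\log p_i(\mathbf x_i)|^2,\qquad L=\frac1n\sum_{i=1}^nL_i .$$

The hypothesis of [10] on the data is the following.

**(H1)** The density $p_0$ of $\mu_{data}$ exists and is bounded, and its distributional gradient is a function satisfying
$$|\nabla p_0(x)+p_0(x)Qx|\le c_0\,p_0(x)\quad\text{a.e.},$$
where $c_0>0$ and $Q$ is symmetric and positive definite.

Let $c_1$ be a constant larger than every eigenvalue of $Q$.

**Theorem 1.** *Assume (H1), and put $c_2=10c_0+7c_1+1$ and $C^2=2+M+(c_0+c_1\sqrt M)^2$. If $\bar\alpha_n<1/e$, then*
$$D_{TV}(\mu_{data},\mu^*)\le C\sqrt{d\sqrt{\bar\alpha_n}+\sqrt d\,(-n\log\alpha_{min})(\bar\alpha_n)^{-2}\sqrt L+d^2e^{c_2/\bar\alpha_n}\,n(\log\alpha_{min})^2}.\tag{3}$$

This is [10, Theorem 1] with an explicit $C$, with $\delta=1/e$, and without the growth condition (H2) imposed there on $\mathbf s_i$. We derive it from a stronger estimate.

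**Theorem 2.** *Let $p_0$ be positive and locally Lipschitz, with $M$ and $J_0$ finite. If $\bar\alpha_n\le1/2$, then*
$$2D_{KL}(\mu_{data}\|\mu^*)\le M\bar\alpha_n+d\bar\alpha_n^2+\sum_{i=1}^n(1-\alpha_i)L_i+\frac{1-\alpha_{min}}{\bar\alpha_n}\,J_0.\tag{4}$$

*Remark.* Condition (H1) forces $p_0>0$, as shown below. The truncated densities mentioned in a remark of [10] therefore do not satisfy it. Their distributional gradients have a boundary term, which the integration by parts in [10, Lemma 2] also excludes.

### 2.3 Outline of the proof

We state the two lemmas and then deduce both theorems in full. The lemmas assume the hypotheses of Theorem 2. We may suppose that $L<\infty$.

The forward transition density is $k_i(x,y)=\phi_{1-\alpha_i}(y-\sqrt{\alpha_i}\,x)$. By Bayes' rule and (2), the densities of $\mathbf x_{i-1}$ given $\mathbf x_i=y$ and of $\mathbf x^*_{i-1}$ given $\mathbf x^*_i=y$ are, respectively,
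$$r_i(x|y)=\frac{p_{i-1}(x)\,k_i(x,y)}{p_i(y)},\qquad q_i(x|y)=\phi_{\sigma_i^2}\Big(x-\frac{y+(1-\alpha_i)\mathbf s_i(y)}{\sqrt{\alpha_i}}\Big).\tag{5}$$

The first lemma bounds the error of one step by a mean square.

**Lemma 1.** *For $i=1,\dots,n$,*
$$2\,\mathbb E\,D_{KL}\big(r_i(\cdot|\mathbf x_i)\,\|\,q_i(\cdot|\mathbf x_i)\big)\le\sigma_i^2\,\mathbb E\big|\nabla\log p_{i-1}(\mathbf x_{i-1})-\sqrt{\alpha_i}\,\mathbf s_i(\mathbf x_i)\big|^2 .$$

The second lemma evaluates this mean square.

**Lemma 2.** *For $i=1,\dots,n$, we have $\alpha_iJ_i\le J_{i-1}<\infty$ and*
$$\mathbb E\big|\nabla\log p_{i-1}(\mathbf x_{i-1})-\sqrt{\alpha_i}\,\mathbf s_i(\mathbf x_i)\big|^2=(J_{i-1}-\alpha_iJ_i)+\alpha_iL_i .$$

*Proof of Theorem 2.* Step (i). By (5), the density of $(\mathbf x_0,\dots,\mathbf x_n)$ is
$$p_0(x_0)\prod_{i=1}^nk_i(x_{i-1},x_i)=p_n(x_n)\prod_{i=1}^nr_i(x_{i-1}|x_i).$$
That of $(\mathbf x^*_0,\dots,\mathbf x^*_n)$ is $\phi_1(x_n)\prod_iq_i(x_{i-1}|x_i)$. The chain rule and the two lemmas give
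$$2D_{KL}(\mu_{data}\|\mu^*)\le2D_{KL}(p_n\|\phi_1)+\sum_{i=1}^n(1-\alpha_i)L_i+\sum_{i=1}^n\sigma_i^2(J_{i-1}-\alpha_iJ_i).\tag{6}$$

Step (ii). The terms of the last sum are nonnegative, so
$$\sum_{i=1}^n\sigma_i^2(J_{i-1}-\alpha_iJ_i)=\sum_{i=1}^n\frac{1-\alpha_i}{\bar\alpha_i}\,(\bar\alpha_{i-1}J_{i-1}-\bar\alpha_iJ_i)\le\frac{1-\alpha_{min}}{\bar\alpha_n}\,J_0 .$$

Step (iii). Apply the chain rule to the law of $(\mathbf x_0,\mathbf x_n)$ and $\mu_{data}\otimes\phi_1$. With $a=\bar\alpha_n\le1/2$,
$$\begin{aligned}2D_{KL}(p_n\|\phi_1)&\le2\,\mathbb E\,D_{KL}\big(N(\sqrt a\,\mathbf x_0,(1-a)I_d)\,\|\,\phi_1\big)\\&=Ma+d\big(-a-\log(1-a)\big)\le Ma+da^2 .\end{aligned}$$
Inserting both estimates in (6) gives (4). $\square$

*Proof of Theorem 1.* Step (i). We check the hypotheses of Theorem 2. By (H1), the function $w(x)=p_0(x)e^{x^\top Qx/2}$ satisfies $|\nabla w|\le c_0w$. Hence, after a change on a null set, $\log(w+\varepsilon)$ is $c_0$-Lipschitz for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives $w(x)\le e^{c_0|x-x'|}w(x')$ for all $x,x'$. So $w>0$ and $\log w$ is Lipschitz. Thus $p_0$ is positive and locally Lipschitz with Gaussian tails, and $M<\infty$. Also $|\nabla\log p_0(x)|\le c_0+c_1|x|$ a.e., whence
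$$J_0\le(c_0+c_1\sqrt M)^2.$$

Step (ii). Put $h=-\log\alpha_{min}$. Then $1-\alpha_i\le h$ and $nh\ge-\log\bar\alpha_n>1$. By (4), Pinsker's inequality and $D_{TV}^2\le4$,
$$D_{TV}(\mu_{data},\mu^*)^2\le(M+d)\,\bar\alpha_n+\min\{4,nhL\}+hJ_0/\bar\alpha_n .$$
The three terms satisfy
$$(M+d)\,\bar\alpha_n\le(M+1)\,d\sqrt{\bar\alpha_n},$$
$$\min\{4,nhL\}\le2\sqrt{nhL}\le2nh\sqrt L,$$
$$hJ_0/\bar\alpha_n\le J_0\,e^{c_2/\bar\alpha_n}\,nh^2 .$$
Since $d\ge1$ and $\bar\alpha_n\le1$, each is at most $C^2$ times the corresponding term under the root in (3). $\square$

*Remark.* The factor $1/\bar\alpha_n$ in (4) is harmless for Theorem 1, and it can be removed. Differentiating the Gaussian mixture $p_i$ gives
$$(1-\bar\alpha_i)\nabla\log p_i(\mathbf x_i)=-\mathbb E[\mathbf x_i-\sqrt{\bar\alpha_i}\,\mathbf x_0\mid\mathbf x_i],$$
so $(1-\bar\alpha_i)J_i\le d$ by Jensen's inequality. Lemma 2 gives $\bar\alpha_iJ_i\le J_0$. Adding, $J_i\le J_0+d$ (compare [11, Remark 3]). The last sum in (6) is therefore at most
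$$\max_j\sigma_j^2\,\Big(J_0+\sum_{i=1}^n(1-\alpha_i)J_i\Big)\le\frac{1-\alpha_{min}}{\alpha_{min}}\,(J_0+d)(1-\log\bar\alpha_n).$$
For example, the schedule $\alpha_i=n^{-1/n}$ gives
$$D_{TV}(\mu_{data},\mu^*)^2\le L\log n+O\big((M+J_0+d)\,n^{-1}\log^2n\big).$$

## 3 Proofs of the lemmas

Every $p_i$ is positive and locally Lipschitz. This is assumed for $i=0$, and for $i\ge1$ it holds because $p_i$ is a Gaussian convolution.

*Proof of Lemma 1.* Fix $y$. From (5), for a.e. $x$,
$$\nabla_x\log r_i(x|y)=\nabla\log p_{i-1}(x)-\frac{x-y/\sqrt{\alpha_i}}{\sigma_i^2},$$
$$\nabla_x\log q_i(x|y)=\sqrt{\alpha_i}\,\mathbf s_i(y)-\frac{x-y/\sqrt{\alpha_i}}{\sigma_i^2}.$$
The linear terms cancel in the difference. Since $q_i(\cdot|y)$ is Gaussian with covariance $\sigma_i^2I_d$, inequality (1) gives
$$2D_{KL}\big(r_i(\cdot|y)\,\|\,q_i(\cdot|y)\big)\le\sigma_i^2\int\big|\nabla\log p_{i-1}(x)-\sqrt{\alpha_i}\,\mathbf s_i(y)\big|^2\,r_i(x|y)\,dx .$$
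Integrating against $p_i(y)\,dy$ proves the lemma. $\square$

*Proof of Lemma 2.* Suppose that $J_{i-1}<\infty$, as is the case for $i=1$. Then $\nabla p_{i-1}$ is integrable by the Cauchy–Schwarz inequality. The kernel $k_i$ and its first derivatives are bounded, and $\sqrt{\alpha_i}\,\nabla_yk_i=-\nabla_xk_i$. We may thus differentiate $p_i(y)=\int k_i(x,y)p_{i-1}(x)\,dx$ under the integral and integrate by parts:
$$\sqrt{\alpha_i}\,\nabla p_i(y)=\int k_i(x,y)\,\nabla p_{i-1}(x)\,dx=p_i(y)\int\nabla\log p_{i-1}(x)\,r_i(x|y)\,dx .$$
With $U=\nabla\log p_{i-1}(\mathbf x_{i-1})$ and $V=\sqrt{\alpha_i}\,\nabla\log p_i(\mathbf x_i)$, this says that $V=\mathbb E[U\mid\mathbf x_i]$. Hence
$$0\le\mathbb E|U-V|^2=J_{i-1}-\alpha_iJ_i,$$
and every $J_i$ is finite by induction. Finally, $U-V$ is orthogonal to all square-integrable functions of $\mathbf x_i$, so
$$\mathbb E|U-\sqrt{\alpha_i}\,\mathbf s_i(\mathbf x_i)|^2=\mathbb E|U-V|^2+\mathbb E|V-\sqrt{\alpha_i}\,\mathbf s_i(\mathbf x_i)|^2=(J_{i-1}-\alpha_iJ_i)+\alpha_iL_i.\qquad\square$$
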